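# The Additive Gap of the Convex Quadratic Relaxation for Unrelated Machine Scheduling

Claude

*Autonomous unpublished manuscript*

Rounding Skutella's convex quadratic relaxation for total weighted completion time incurs an error for each of the $n$ jobs. We ask whether one error for each of the $m$ machines is enough, and show that it nearly is. For nonpreemptive scheduling on unrelated machines, with machine-independent weights and no release dates, we give a randomized polynomial time algorithm whose expected value exceeds the optimum of the relaxation by
$$O\big(m\,w_{\max}\,p_{\max}\,(\ln\ln(n/m+16))^2\big).$$
Here $w_{\max}$ is the largest weight and $p_{\max}$ the largest finite processing time. For integer data, $n/m$ may be replaced by $w_{\max}p_{\max}$, so that the error is independent of the number of jobs. The doubly logarithmic factor disappears if the machines share a Smith order, and it disappears on all instances if completion times are replaced by mean busy times. An error of order $m\,w_{\max}p_{\max}$ is necessary, both for the relaxation and, unless P=NP, for every deterministic polynomial time algorithm. The proof shows that the dual prices of the relaxation arrange the jobs in one order that almost agrees with the Smith orders of all machines.

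Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems—*sequencing and scheduling*; G.1.6 [**Numerical Analysis**]: Optimization—*convex programming*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Additive approximation, discrepancy, integrality gap, randomized rounding, unrelated machines

## 1. INTRODUCTION

The classical approximation algorithm for the makespan on unrelated machines has an additive guarantee: it exceeds a linear programming bound by at most one job per machine [Lenstra et al. 1990]. For total weighted completion time, the corresponding classical result is the convex quadratic programming relaxation of [Skutella 2001], found independently in [Sethuraman and Squillante 1999]. Its worst-case ratio is well understood. This paper asks whether it, too, is accurate up to about one job per machine.

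*The scheduling problem.* In the problem $\mathrm R\,|\,|\sum w_jC_j$ there are $n$ jobs and $m$ machines. Job $j$ has weight $w_j>0$ and needs $p_{ij}\in(0,\infty]$ time units on machine $i$, where $p_{ij}=\infty$ forbids the machine. All jobs are available at time zero and run without interruption. The objective is the weighted sum of the completion times $C_j$. Once the jobs are assigned, each machine should process them by nondecreasing ratio $q_{ij}:=p_{ij}/w_j$ [Smith 1956]. We call this its *Smith order*, and we identify schedules with assignments.

*Notation.* We denote the relaxation by $(CQP)$, its optimum by $Z^*_{CQP}$, and the value of an optimal schedule by $Z^*$. The largest number of distinct finite ratios on one machine is $d$. We put
$$\ell(x):=(\ln\ln(x+16))^2 .$$
For $x\ge0$ this function is increasing, concave, and at least 1. All constants hidden by $O(\cdot)$ are absolute.

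*Known additive bounds.* Assigning the jobs independently according to an optimal solution $a$ of $(CQP)$ gives expected value at most
$$Z^*_{CQP}+\tfrac12\sum_{i,j}a_{ij}w_jp_{ij}$$
[Skutella 2001, Section 2]. The error is of order $n\,w_{\max}p_{\max}$, and we know of no better additive bound in the literature on unrelated machines. Errors summed over all jobs also appear in the asymptotic optimality results that have been derived from $(CQP)$ for stochastic jobs [Balseiro et al. 2018].

The argument used for the makespan does not carry over, because it needs a fractional solution that splits at most $m$ jobs. For identical machines and distinct ratios, the only optimum of $(CQP)$ is $a_{ij}=1/m$ [Skutella 2001, Lemma 2.5]. It splits every job, and for $m\ge2$ independent rounding loses at least $\frac14\sum_jw_jp_j$. On identical machines a greedy assignment does much better. For integer data it loses $O(m\,w_{\max}p_{\max}^2)$ [Hermelin et al. 2025, Lemma 5]. That argument uses the fact that all machines see the same jobs in the same order.

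*New additive bounds.* Our main result, Theorem 4.1, is a randomized polynomial time algorithm with expected value at most
$$Z^*_{CQP}+O\big(m\,w_{\max}p_{\max}\,\ell(\min\{n/m,\,d\})\big). \tag{1}$$
For integer data $d\le w_{\max}p_{\max}$, so the error stays bounded as jobs are added. If weights and finite processing times lie in a fixed range $[1,\Delta]$, the relative error falls from $O(m/n)$ to $O((m/n)^2\ell(n/m))$. We also obtain a proximity theorem for optimal schedules on unrelated machines.

The factor $\ell$ can be dropped if the machines share a Smith order, if the number of distinct weights is bounded, or if the objective is the total weighted mean busy time. Section 6 shows that $m\,w_{\max}p_{\max}$ is the right order in these cases. For completion times on general instances, our upper and lower bounds differ by the factor $\ell$, and we do not know whether it is needed.

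*Prices and windows.* The error of a rounding is a weighted sum of squared deviations, one for each suffix of each Smith order. We therefore face a discrepancy problem for several permutations. General methods for such problems lose powers of $\log n$ (see, e.g., [Bohus 1990]), and for general systems of permutations an unbounded loss is unavoidable even in mean square [Franks 2021].

The Smith orders of an instance are indeed arbitrary. They cease to be arbitrary once we restrict them to the support of an *optimal* solution of $(CQP)$. The optimality conditions give each job a price, and every Smith suffix agrees with a suffix of the price order outside a short window. A harmonic sum shows that the average window holds only logarithmically many jobs. We round along the price order at constant cost per machine, and pay the squared logarithm of the window size for the rest.

*Related results and sources of the techniques.* The multiplicative guarantee $3/2$ of [Skutella 2001] was first improved in [Bansal et al. 2021]. Recent guarantees are $1.36+\varepsilon$ [Li 2025] and $1.3168+\varepsilon$ [Tong and Xu 2026], and the problem is APX-hard [Hoogeveen et al. 2001]. These ratios are incomparable with (1).

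Writing the objective as a sum of squares goes back to [Eastman et al. 1964; Goemans and Williamson 2000]. Letting weights play the role of sizes is an idea used in [Li 2025]. Rounding bit by bit is due to [Lovász et al. 1986], and [Bansal et al. 2022] combines it with prefix discrepancy for flow time objectives. The vector balancing lemma in Section 3 is not new, and its sources are given there. Our contribution is the window structure of optimal solutions and the rounding built on it.

*Organization of the paper.* Section 2 derives prices and windows from the relaxation. Section 3 contains the balancing lemma. The algorithm is presented and analyzed in Section 4, and two consequences follow in Section 5. Section 6 gives the lower bounds.

## 2. THE RELAXATION AND ITS PRICES

### 2.1 The error of a rounding

A *fractional assignment* is a vector $a\ge0$ with $\sum_ia_{ij}=1$ for every job. Forbidden pairs have no variable. A job is *split* if it has two or more positive entries. Consider the positive semidefinite quadratic form
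$$Q(z):=\frac12\sum_i\sum_{j,k}w_jw_k\min\{q_{ij},q_{ik}\}\,z_{ij}z_{ik}
=\frac12\sum_i\int_0^\infty\Big(\sum_{j:\,q_{ij}>\tau}w_jz_{ij}\Big)^2d\tau . \tag{2}$$
The program $(CQP)$ minimizes
$$Z_{CQP}(a):=Q(a)+\frac12\sum_{i,j}w_jp_{ij}a_{ij}$$
over all fractional assignments. If job $k$ precedes job $j$ in the Smith order of machine $i$, then $w_jw_k\min\{q_{ij},q_{ik}\}=w_jp_{ik}$. Hence $Z_{CQP}(x)$ is the value of the schedule $x$ whenever $x$ is integral. An exact rational optimum of $(CQP)$ can be computed in polynomial time [Kozlov et al. 1979].

For an optimal solution $a$, define
$$F_i(\tau):=\sum_kw_ka_{ik}\min\{q_{ik},\tau\},\qquad \pi_j:=\min_i\big(F_i(q_{ij})+p_{ij}/2\big).$$
Each $F_i$ is nondecreasing. We call $\pi_j$ the *price* of job $j$.

**Lemma 2.1.** *Let $a$ be optimal for $(CQP)$. Then*
$$\pi_j=F_i(q_{ij})+p_{ij}/2\qquad\text{whenever }a_{ij}>0. \tag{3}$$
*Every fractional assignment $y$ satisfies $Z_{CQP}(y)\ge Z^*_{CQP}+Q(y-a)$, with equality if the support of $y$ is contained in that of $a$.*

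*Proof.* The partial derivative of $Z_{CQP}$ at $a$ with respect to $a_{ij}$ is $w_j(F_i(q_{ij})+p_{ij}/2)$. If (3) failed, moving a little of job $j$ to a machine that attains $\pi_j$ would decrease the objective. Expanding the quadratic function around $a$ and using (3) gives
$$Z_{CQP}(y)-Z_{CQP}(a)=\sum_{i,j}w_j\big(F_i(q_{ij})+p_{ij}/2-\pi_j\big)y_{ij}+Q(y-a).$$
The terms of the sum are nonnegative, and they vanish on the support of $a$. □

**Lemma 2.2.** *An optimal solution to $(CQP)$ that splits at most $md$ jobs can be computed in polynomial time.*

*Proof.* Let $a$ be optimal. Consider the fractional assignments $y$ with support contained in that of $a$ which satisfy
$$\sum_{j:\,q_{ij}=q}w_jy_{ij}=\sum_{j:\,q_{ij}=q}w_ja_{ij}$$
for every machine $i$ and every ratio $q$. They all have $Q(y-a)=0$ and are therefore optimal. They form a polytope given by nonnegativity constraints and at most $n+md$ equations. A vertex has at most $n+md$ positive entries, so it splits at most $md$ jobs. □

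### 2.2 Windows

Without the term $p_{ij}/2$ in (3), sorting by price would sort the support of every machine by ratio. The next lemma measures the disorder that this term causes.

Fix an optimal $a$, a machine $i$, and a number $\omega>0$. Let $T$ be a nonempty set of jobs with $a_{ij}>0$ and $\omega/2<w_j\le\omega$, and put $P:=\max_{j\in T}p_{ij}$. For $\tau\ge0$ define
$$t(\tau):=F_i(\tau)+P/2,\qquad N(\tau):=\{j\in T:\ q_{ij}>\tau,\ F_i(q_{ij})\le t(\tau)\}.$$
We call $N(\tau)$ the *window* at $\tau$.

**Lemma 2.3.**

a) *The jobs of $N(\tau)$ are consecutive in the Smith order of $T$, and*
$$\{j\in T:q_{ij}>\tau\}=\{j\in T:\pi_j>t(\tau)\}\ \dot\cup\ \{j\in N(\tau):\pi_j\le t(\tau)\}.$$

b) *If $\sum_{j\in T}a_{ij}\le\nu$, then*
$$\int_0^\infty\sum_{j\in N(\tau)}a_{ij}\,d\tau\ \le\ \frac P\omega\big(1+\ln(1+2\nu)\big).$$

*Proof.* The window is consecutive because $F_i$ is nondecreasing. By (3), a job of $T$ with $q_{ij}\le\tau$ has $\pi_j\le t(\tau)$. A job with $q_{ij}>\tau$ and $\pi_j\le t(\tau)$ has $F_i(q_{ij})\le\pi_j\le t(\tau)$, so it lies in $N(\tau)$. This proves a).

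For $j\in T$ let $A_j$ be the sum of $a_{ik}$ over all $k\in T$ with $q_{ik}\ge q_{ij}$. On $[0,q_{ij})$ the function $F_i$ has slope at least $\omega A_j/2$. If $j\in N(\tau)$, then $F_i(q_{ij})-F_i(\tau)\le P/2$, and so
$$0<q_{ij}-\tau\le \frac{P}{\omega A_j}.$$
We also have $q_{ij}<2P/\omega$. Thus the set of all $\tau\ge0$ with $j\in N(\tau)$ has measure at most $(P/\omega)\min\{2,1/A_j\}$. Going through $T$ in reverse Smith order, and using that $\min\{2,1/u\}$ is nonincreasing in $u$, we get
$$\sum_{j\in T}a_{ij}\min\{2,1/A_j\}\le\int_0^\nu\min\{2,1/u\}\,du\le1+\ln(1+2\nu).$$
This proves b). □

## 3. BALANCING VECTORS IN A GIVEN ORDER

The following lemma is a weak form of the online balancing theorem of [Kulkarni et al. 2024]. We need an efficient algorithm for it, so we include a proof. Walks that preserve a Gaussian distribution were introduced for this purpose in [Liu et al. 2022]. To our recollection, coupling three such walks is due to [Aden-Ali 2026].

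**Lemma 3.1.** *Given a sequence of vectors $v_1,v_2,\dots$ of Euclidean norm at most 1, one can sample signs $\sigma_1,\sigma_2,\ldots\in\{1,-1\}$ such that every partial sum $S=\sigma_1v_1+\dots+\sigma_rv_r$ and every fixed vector $u$ satisfy*
$$\mathrm E\big[\langle u,S\rangle^2\big]\le72\,\|u\|^2 .$$

*Proof.* Let $\varphi(x):=\exp(-\|x\|^2/4)$, which is proportional to the density of the Gaussian distribution $\mathcal N(0,2I)$. We maintain three points $X_1,X_2,X_3$, each drawn initially from this distribution. When a vector $v$ arrives, put
$$\rho_k^\pm:=\frac{\varphi(X_k\pm v)}{\varphi(X_k)},\qquad \alpha_k^\pm:=\tfrac13\min\{1,\rho_k^\pm\}.$$
The Metropolis step moves $X_k$ to $X_k\pm v$ with probability $\alpha_k^\pm$, and otherwise leaves it in place. It preserves $\mathcal N(0,2I)$, since $\min\{\varphi(x),\varphi(x+v)\}$ is symmetric in the two endpoints of a move. We couple the three steps so that they add up to $v$ or $-v$.

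We have $\rho_k^+\rho_k^-=\exp(-\|v\|^2/2)>1/2$. So either one of the two ratios is at least 1, or both exceed $1/2$. In both cases $\alpha_k^++\alpha_k^-\ge1/3$. Define
$$\theta_k:=\tfrac12\big(\alpha_k^++\alpha_k^--\tfrac13\big).$$
Since $\alpha_k^\pm\le1/3$, we have $0\le\theta_k\le\frac12\min\{\alpha_k^+,\alpha_k^-\}\le1/6$. The two numbers $3(\alpha_k^\pm-\theta_k)$ are thus nonnegative, and they sum to 1. Draw a sign $g_k=\pm1$ with these probabilities.

Independently of the $g_k$, choose one of nine outcomes. For each $k\in\{1,2,3\}$, with indices read modulo 3, there are the following three.

| probability | $\delta_k$ | $\delta_{k+1}$ | $\delta_{k+2}$ |
|---|---|---|---|
| $\theta_k$ | $-g_{k+1}$ | $g_{k+1}$ | $g_{k+2}$ |
| $\theta_k$ | $g_{k+1}$ | $0$ | $0$ |
| $\frac13-\theta_{k+1}-\theta_{k+2}$ | $g_k$ | $0$ | $0$ |

The nine probabilities are nonnegative and sum to 1. In every outcome $\sigma:=\delta_1+\delta_2+\delta_3$ is a sign. We give $v$ this sign and move each $X_k$ to $X_k+\delta_kv$.

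The first two rows for index $k$ contribute $\theta_k$ to each of the events $\delta_k=1$ and $\delta_k=-1$. The other outcomes that move $X_k$ have $\delta_k=g_k$, and their total probability is $1/3$. So, given the past, $\delta_k=\pm1$ with probability exactly $\alpha_k^\pm$. Each $X_k$ therefore has distribution $\mathcal N(0,2I)$ at all times.

The partial sum $S$ is the sum of the three current points minus the sum of the three initial points. By the triangle inequality, $\langle u,S\rangle$ has $L^2$-norm at most $6\sqrt2\,\|u\|$. □

The probabilities in this proof are Lipschitz functions of the points $X_k$. Computing with polynomially many bits therefore gives a polynomial time sampler whose distribution is within any prescribed inverse polynomial total variation distance of the one above.

## 4. ROUNDING AN OPTIMAL SOLUTION

### 4.1 The algorithm

Fix an optimal solution $a$. For $s=0,1,\dots$ let $\omega_s:=2^{-s}w_{\max}$. *Class* $s$ consists of the jobs with $\omega_s/2<w_j\le\omega_s$, and empty classes are ignored. Let $T_{is}$ be the set of split jobs of class $s$ with $a_{ij}>0$. Let $P_{is}$ be their largest processing time on machine $i$, or zero if there are none. Finally, put
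$$\nu_i:=\sum_{j\text{ split}}a_{ij},\qquad H_i:=1+\ln(1+2\nu_i).$$

**Algorithm** Rounding by Prices

1) Choose an integer $B=O(\log(n+1))$ with $4^B\ge n$. Independently for each job, round its entries up or down to multiples of $2^{-B}$, keeping their sum and their expectations. Call the result $y$.

2) For $b=B,B-1,\dots,1$ and for each class $s$, do the following.

   a) For each job $j$ of the class, pair up the machines $i$ for which $2^by_{ij}$ is odd. Call each such pair $e=(j;i,h)$ an *edge*.

   b) Compute a sign $\sigma_e$ for each edge as described in Subsection 4.2. Then multiply all these signs by one independent, uniformly random sign.

   c) For each edge $e=(j;i,h)$, put $z_{ij}:=\sigma_e$ and $z_{hj}:=-\sigma_e$. Set all other entries of $z$ to zero, and replace $y$ by $y+2^{-b}z$.

3) Output the schedule $x:=y$.

For Step 1, place consecutive intervals of lengths $2^Ba_{1j},\dots,2^Ba_{mj}$ on the line, and count the points of a uniformly shifted copy of $\mathbb Z$ in each of them.

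At the start of phase $b$, all entries of $y$ are multiples of $2^{-b}$. The integers $2^by_{ij}$ of a job sum to $2^b$, so an even number of them are odd and the pairing exists. An odd entry has $y_{ij}\ge2^{-b}$, so it stays nonnegative. After the phase, all entries are multiples of $2^{-(b-1)}$. Thus $x$ is integral. Zero entries never change, so the support of $x$ is contained in that of $a$.

**Theorem 4.1.** *For an instance of $\mathrm R\,|\,|\sum w_jC_j$ and an optimal solution $a$ to $(CQP)$, Algorithm* Rounding by Prices *runs in polynomial time and computes a schedule $x$ with*
$$\mathrm E\big[Z_{CQP}(x)\big]\le Z^*_{CQP}+O\Big(\sum_i\ell(\nu_i)\sum_s\omega_sP_{is}\Big). \tag{4}$$
*If $a$ is chosen as in Lemma 2.2, the error term is $O\big(m\,w_{\max}p_{\max}\,\ell(\min\{n/m,d\})\big)$.*

The product $\omega_sP_{is}$ is at most twice the value $w_jp_{ij}$ of a single job in $T_{is}$. Up to the factor $\ell$, the bound (4) therefore charges one job per machine and weight class. The proof depends on the choice of signs, to which we turn first.

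### 4.2 Choosing the signs

Fix a phase $b$ and a class $s$, and write $\omega:=\omega_s$. Let $E_i\subseteq T_{is}$ be the set of jobs for which $2^by_{ij}$ is odd. Number these jobs $0,1,2,\dots$ in the Smith order of machine $i$, and put
$$L_i:=b+\lceil\log_2H_i\rceil .$$
A *dyadic interval* of machine $i$ is a set of positions $\{r\lambda,\dots,(r+1)\lambda-1\}$, where $r\ge0$ is an integer and $\lambda\in\{1,2,4,\dots,2^{L_i-1}\}$. Each job of $E_i$ lies in exactly $L_i$ such intervals.

Take orthonormal vectors $f_i$, one for each machine, and $f_{iI}$, one for each dyadic interval $I$ of machine $i$ that contains a job. For $j\in E_i$ define
$$g_{ij}:=\frac{w_j}{2\omega}\Big(f_i+\frac1{\sqrt{L_i}}\sum_{I\ni j}f_{iI}\Big).$$
Then $\|g_{ij}\|^2\le1/2$. The edge $e=(j;i,h)$ receives the vector $v_e:=g_{ij}-g_{hj}$. Its two parts are orthogonal, so $\|v_e\|\le1$.

We apply Lemma 3.1 to the vectors $v_e$ *in order of nondecreasing price* $\pi_j$. This determines the signs $\sigma_e$.

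Let $t_i(\tau)$ and $N_i(\tau)$ be the objects of Subsection 2.2 for the set $T=T_{is}$, and put $K_i(\tau):=|N_i(\tau)\cap E_i|$. Machines with $T_{is}=\emptyset$ contribute nothing below.

**Lemma 4.2.** *Given the current solution $y$, the vector $z$ of Step 2c satisfies*
$$\mathrm E[Q(z)]=O\Big(\sum_i\Big(\omega P_{is}L_i^2+\omega^2L_i2^{-L_i}\int_0^\infty K_i(\tau)\,d\tau\Big)\Big).$$

*Proof.* The common random sign does not affect $Q(z)$, so we ignore it. Let $S(t)$ be the sum of $\sigma_ev_e$ over the edges whose job has price at most $t$. This is a partial sum in the sense of Lemma 3.1. Since each $j\in E_i$ belongs to exactly one edge at machine $i$,
$$\sum_{j\in E_i:\,\pi_j\le t}w_jz_{ij}=2\omega\langle f_i,S(t)\rangle,\qquad
\sum_{j\in I:\,\pi_j\le t}w_jz_{ij}=2\omega\sqrt{L_i}\,\langle f_{iI},S(t)\rangle .$$

Fix $i$ and $\tau$, and abbreviate $t=t_i(\tau)$, $L=L_i$, and $K=K_i(\tau)$. By Lemma 2.3 a), the set $N_i(\tau)\cap E_i$ occupies $K$ consecutive positions. The maximal dyadic intervals contained in it form a partition $\mathcal I$ of this set. The partition has at most two intervals of each length below $2^{L-1}$, and hence
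$$|\mathcal I|\le2(L-1)+2^{1-L}K .$$
The decomposition in Lemma 2.3 a) now gives
$$D_i(\tau):=\sum_{j:\,q_{ij}>\tau}w_jz_{ij}
=2\omega\Big(\langle f_i,S(\infty)\rangle+\Big\langle-f_i+\sqrt L\sum_{I\in\mathcal I}f_{iI},\ S(t)\Big\rangle\Big).$$
The two test vectors have squared norms $1$ and $1+L|\mathcal I|$, and they do not depend on the signs. By Lemma 3.1,
$$\mathrm E[D_i(\tau)^2]\le8\omega^2\cdot72\,(2+L|\mathcal I|)=O\big(\omega^2(L^2+L2^{-L}K)\big).$$
Moreover, $D_i(\tau)=0$ for $\tau\ge2P_{is}/\omega$. Integrating over $\tau$ and summing over $i$ as in (2) completes the proof. □

*Proof of Theorem 4.1.* By Lemma 2.1, the error is $\mathrm E[Q(x-a)]$. Because of the random sign in Step 2b, the successive solutions $y$ form a martingale that starts at $a$. Since $Q$ is a quadratic form, $\mathrm E[Q(x-a)]$ is the sum of the expected values of $Q$ on the increments.

In Step 1 the jobs are independent, and each entry of a split job changes by at most $2^{-B}$. The contribution of this step is therefore at most
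$$\tfrac12\,4^{-B}\sum_{i,s}\sum_{j\in T_{is}}w_jp_{ij}\le\sum_{i,s}\omega_sP_{is}.$$

Now consider phase $b$ and class $s$. A job in $E_i$ has $2^by_{ij}\ge1$, and so
$$\Pr[j\in E_i]\le2^b\,\mathrm E[y_{ij}]=2^ba_{ij}.$$
The windows depend on $a$ only. Lemma 2.3 b) thus yields
$$\mathrm E\Big[\int_0^\infty K_i(\tau)\,d\tau\Big]\le2^bH_i\,\frac{P_{is}}{\omega_s}\le2^{L_i}\,\frac{P_{is}}{\omega_s}.$$
By Lemma 4.2, the increment $2^{-b}z$ contributes
$$O\Big(4^{-b}\sum_i\omega_sP_{is}\,(b+1+\log_2H_i)^2\Big).$$
Summing over $b\ge1$ and over $s$, and using $(1+\log_2H_i)^2=O(\ell(\nu_i))$, we obtain (4).

Every choice of signs satisfies $Q(z)\le n^2\sum_i\omega_sP_{is}$. It therefore suffices to implement Lemma 3.1 within total variation distance $1/n^2$. This does not affect the martingale property, which comes from the separate random sign. The number and the dimension of the vectors are polynomial, and so is the running time.

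Finally, $\sum_s\omega_sP_{is}\le2w_{\max}p_{\max}$. The sum $\sum_i\nu_i$ is the number of split jobs, which is at most $\min\{n,md\}$ for the solution of Lemma 2.2. Concavity of $\ell$ gives $\sum_i\ell(\nu_i)\le m\,\ell(\min\{n/m,d\})$. □

The error is never negative. By Markov's inequality, the best of several independent runs therefore meets twice the bound with high probability.

### 4.3 Removing the doubly logarithmic factor

The *mean busy time* of a job that runs on machine $i$ is $C_j-p_{ij}/2$. The total weighted mean busy time of a schedule $x$ is $Q(x)$, so its convex relaxation minimizes $Q$ over the fractional assignments.

**Theorem 4.3.** *In each of the following cases, a randomized polynomial time algorithm computes a schedule whose expected value exceeds the optimum of the convex relaxation by the stated amount.*

a) *For $\mathrm R\,|\,|\sum w_jC_j$, the error is $O(m\,w_{\max}p_{\max})$ if one given order of the jobs induces a Smith order on the permitted jobs of every machine. This covers identical machines, uniformly related machines, and restricted assignment.*

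b) *For $\mathrm R\,|\,|\sum w_jC_j$ with $k$ distinct weights, the error is $O(k\,m\,w_{\max}p_{\max})$.*

c) *For total weighted mean busy time on arbitrary unrelated machines, the error is $O(m\,w_{\max}p_{\max})$.*

*Proof.* Suppose that the jobs of a class can be ordered so that, for every machine $i$, those with $a_{ij}>0$ appear in Smith order. Run the algorithm with $g_{ij}:=\frac{w_j}{2\omega}f_i$, and present the edges in this order. Then $D_i(\tau)$ is $2\omega$ times the difference of the $f_i$-coordinates of two partial sums. Hence $\mathrm E[D_i(\tau)^2]=O(\omega^2)$. Over all phases, the class contributes $O(m\,\omega\,p_{\max})$ to the error. Summing over the classes proves a).

For b), let each weight $w$ form a class of its own, with $\omega=w$. By (3), a job of this class with $a_{ij}>0$ has price $F_i(q_{ij})+wq_{ij}/2$. This is a strictly increasing function of $q_{ij}$, so the price order has the required property.

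For c), let $a$ minimize $Q$. Lemma 2.1 and its proof remain valid for this objective after deleting the terms $p_{ij}/2$. Thus $\pi_j=F_i(q_{ij})$ on the support of $a$. If $a_{ij},a_{ik}>0$ and $q_{ij}<q_{ik}$, then
$$\pi_k-\pi_j\ge w_ka_{ik}(q_{ik}-q_{ij})>0 .$$
The price order again has the required property. □

## 5. MANY JOBS PER MACHINE

Theorem 4.1 is strongest when the machines carry many jobs. We record two consequences.

**Corollary 5.1.** *If all weights and all finite processing times lie in $[1,\Delta]$, then Algorithm* Rounding by Prices *has expected performance guarantee*
$$1+O\big(\Delta^2(m/n)^2\,\ell(n/m)\big).$$

*Proof.* We have $w_jw_k\min\{q_{ij},q_{ik}\}=\min\{w_kp_{ij},w_jp_{ik}\}\ge1$. Therefore
$$Z^*_{CQP}\ge\frac12\sum_i\Big(\sum_ja_{ij}\Big)^2\ge\frac{n^2}{2m},$$
and Theorem 4.1 applies. □

For fixed $\Delta$ and $n\ge m\ge2$, independent rounding has relative error of order $m/n$ on the identical machine instances mentioned in the introduction.

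The second consequence says that the relaxation predicts the loads of every optimal schedule.

**Corollary 5.2.** *Suppose that all weights and finite processing times are positive integers. Let $x$ be any optimal schedule and $a$ any optimal solution to $(CQP)$. For every machine $i$ and every $\theta\ge0$,*
$$\Big|\sum_{j:\,w_j/p_{ij}>\theta}p_{ij}(x_{ij}-a_{ij})\Big|=O\Big(\sqrt{m\,w_{\max}}\ p_{\max}^{3/2}\ \ln\ln(w_{\max}p_{\max}+16)\Big).$$
*In the situation of Theorem 4.3 a), the last factor can be omitted.*

*Proof.* Since $w_jw_k\min\{q_{ij},q_{ik}\}=p_{ij}p_{ik}\min\{w_j/p_{ij},\,w_k/p_{ik}\}$, we can also write
$$Q(z)=\frac12\sum_i\int_0^\infty\Big(\sum_{j:\,w_j/p_{ij}>\theta}p_{ij}z_{ij}\Big)^2d\theta .$$
Distinct numbers among $0$ and the ratios $w_j/p_{ij}$ differ by at least $1/p_{\max}^2$. Each value of the inner sum is thus taken on an interval of at least this length. So the left hand side of the claim is at most $p_{\max}\sqrt{2Q(x-a)}$. Lemma 2.1 gives $Q(x-a)\le Z^*-Z^*_{CQP}$. Now apply Theorem 4.1 with $d\le w_{\max}p_{\max}$, or Theorem 4.3 a). □

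For identical machines, [Hermelin et al. 2025, Theorem 2] gives the bound $\sqrt{m\,w_{\max}}\,p_{\max}^2$. Corollary 5.2 lowers the exponent of $p_{\max}$ and extends the statement to unrelated machines.

## 6. LOWER BOUNDS

The relaxation itself can be off by a constant fraction of a job on every machine, however many jobs there are.

**Lemma 6.1.** *For even $m$ and any integer $r\ge0$, the instance with $m$ identical machines and $n=(r+\frac12)m$ jobs of unit weight and length has $Z^*-Z^*_{CQP}=m/8$.*

*Proof.* By symmetry and convexity, $a_{ij}=1/m$ is optimal. By Lemma 2.1, a schedule with $n_i$ jobs on machine $i$ has value $Z^*_{CQP}+\frac12\sum_i(n_i-r-\frac12)^2$. The smallest possible value of the last term is $m/8$. □

An efficient algorithm cannot avoid an error of this order by using another relaxation. To show this we adapt the reduction in [Skutella 2001, Section 7].

**Theorem 6.2.** *There is a constant $c>0$ such that, unless P=NP, no deterministic polynomial time algorithm always finds a schedule of value at most $Z^*+c\,m\,w_{\max}p_{\max}$. This holds for restricted assignment with two distinct weights, and with $n/m$ above any prescribed constant.*

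*Proof.* There is a constant $\gamma>0$ for which the following problem is NP-hard [Feige 1998]. We are given a 3SAT formula with $k$ clauses, in which every variable occurs in at most five clauses. We must distinguish the case that it is satisfiable from the case that every truth assignment violates at least $\gamma k$ clauses.

Put $M:=\lceil3/\gamma\rceil$. Create one machine for each literal, so that $m\le6k$. Each variable gets a job of weight and length $M$, permitted on its two literals. Each clause gets a job of weight and length 1, permitted on its literals. The value of a schedule is a constant $Z_0$ plus the sum of $p_jp_{j'}$ over all unordered pairs of distinct jobs that share a machine.

If the formula is satisfiable, put each variable job on its false literal and each clause job on a true literal. A clause job then meets no variable job and at most four other clause jobs. Hence $Z^*\le Z_0+2k$.

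In the other case, take any schedule and declare a literal false if its machine holds a variable job. The job of each violated clause shares its machine with a variable job. The value is therefore at least $Z_0+M\gamma k\ge Z_0+3k$. For $c:=1/(7M^2)$ the allowed error is less than $k$, so the two cases can be told apart.

To increase $n/m$, give each machine the same number of additional unit jobs that are permitted only there. This adds the same amount to the value of every schedule. □

For randomized algorithms with this expected error, the same conclusion holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In both constructions, the sum of weight times processing time over all jobs does not depend on the schedule. Both lower bounds therefore hold for mean busy times as well. In particular, parts a) and c) of Theorem 4.3, and part b) for bounded $k$, are optimal up to a constant factor.

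## 7. CONCLUSION

Without release dates, the additive error of the convex quadratic relaxation is governed by the number of machines. The worst case is $\Theta(m\,w_{\max}p_{\max})$ for mean busy times, and it is within a factor $\ell(\min\{n/m,d\})$ of this for completion times.

Release dates change the picture. Take two identical machines and jobs of unit weight and length, released two time units apart. Splitting each job evenly in the time slot relaxation of [Skutella 2001, Section 3] saves $1/4$ per job over the best schedule. The gap of that relaxation is thus linear in $n$.

The main question left open is whether the factor $\ell$ can be removed. It is related to a question on unsplittable flows. Represent each machine by a directed path that leaves a common source and passes its jobs in Smith order. Represent job $j$ by a terminal of demand $w_j$, joined to its position on each path that it uses. The flows on the arcs of the paths are then the suffix weights in (2).

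The theorem of [Dinitz et al. 1999] makes this flow unsplittable while increasing no arc flow by more than the largest demand. Morell and Skutella [2022] conjectured that decreases can be limited at the same time. Such a two-sided bound, even with a constant factor and applied class by class, would give $Z^*-Z^*_{CQP}=O(m\,w_{\max}p_{\max})$. Our problem needs it only in mean square and only for these networks, which makes it a natural test case for the conjecture.

## REFERENCES

Aden-Ali, I. 2026. Optimal online discrepancy minimization in linear time. Preprint. (Cited from memory; no proof here depends on it.)

Balseiro, S. R., Brown, D. B., and Chen, C. 2018. Static routing in stochastic scheduling: Performance guarantees and asymptotic optimality. *Operations Research 66*.

Bansal, N., Rohwedder, L., and Svensson, O. 2022. Flow time scheduling and prefix Beck–Fiala. In *Proceedings of STOC 2022*. arXiv:2202.02217.

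Bansal, N., Srinivasan, A., and Svensson, O. 2021. Lift-and-round to improve weighted completion time on unrelated machines. *SIAM Journal on Computing 50*. arXiv:1511.07826.

Bohus, G. 1990. On the discrepancy of 3 permutations. *Random Structures and Algorithms 1*.

Dinitz, Y., Garg, N., and Goemans, M. X. 1999. On the single-source unsplittable flow problem. *Combinatorica 19*.

Eastman, W. L., Even, S., and Isaacs, I. M. 1964. Bounds for the optimal scheduling of $n$ jobs on $m$ processors. *Management Science 11*.

Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM 45*.

Franks, C. 2021. A simplified disproof of Beck's three permutations conjecture and an application to root-mean-squared discrepancy. *Combinatorics, Probability and Computing 30*.

Goemans, M. X. and Williamson, D. P. 2000. Two-dimensional Gantt charts and a scheduling algorithm of Lawler. *SIAM Journal on Discrete Mathematics 13*.

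Hermelin, D., Koana, T., and Shabtay, D. 2025. Faster minimization of total weighted completion time on parallel machines. arXiv:2502.13631.

Hoogeveen, H., Schuurman, P., and Woeginger, G. J. 2001. Non-approximability results for scheduling problems with minsum criteria. *INFORMS Journal on Computing 13*.

Kozlov, M. K., Tarasov, S. P., and Hačijan, L. G. 1979. Polynomial solvability of convex quadratic programming. *Soviet Mathematics Doklady 20*.

Kulkarni, J., Reis, V., and Rothvoss, T. 2024. Optimal online discrepancy minimization. In *Proceedings of STOC 2024*.

Lenstra, J. K., Shmoys, D. B., and Tardos, É. 1990. Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming 46*.

Li, S. 2025. Approximating unrelated machine weighted completion time using iterative rounding and computer assisted proofs. In *Proceedings of SODA 2025*. arXiv:2404.04773.

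Liu, Y. P., Sah, A., and Sawhney, M. 2022. A Gaussian fixed point random walk. In *Proceedings of ITCS 2022*.

Lovász, L., Spencer, J., and Vesztergombi, K. 1986. Discrepancy of set-systems and matrices. *European Journal of Combinatorics 7*.

Morell, S. and Skutella, M. 2022. Single source unsplittable flows with arc-wise lower and upper bounds. *Mathematical Programming 192*.

Sethuraman, J. and Squillante, M. S. 1999. Optimal scheduling of multiclass parallel machines. In *Proceedings of SODA 1999*.

Skutella, M. 2001. Convex quadratic and semidefinite programming relaxations in scheduling. *Journal of the ACM 48*.

Smith, W. E. 1956. Various optimizers for single-stage production. *Naval Research Logistics Quarterly 3*.

Tong, W. and Xu, Y. 2026. Cross-shift analysis for unrelated-machine weighted completion time: A $(1.3168+\varepsilon)$-approximation. arXiv:2608.15496.
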